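# Normality in state-constrained control of smooth semilinear elliptic equations: typical in the plane, not always typical in higher dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider optimal control of a monotone semilinear elliptic equation with a compact control set and a state constraint $G(x,z(x))\le q(x)$ on a compactum $X$. The boundary, the principal coefficients, and the upper and lower envelopes of the nonlinearity with respect to the control are assumed to be of class $C^\infty$. In dimension two we prove that the problem is normal for an open dense set of $q\in C(X)$, with no convexity assumption. Its value function is therefore locally Lipschitz on an open dense subset of its domain. The proof rests on a Sard theorem for Pontryagin extremals. In every dimension $n\ge3$ we construct smooth data, affine in the control, for which normality fails on a nonempty open set of $q\in C(X)$, although Slater's condition holds there.

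**Keywords:** parametric optimal control, elliptic equation, pointwise state constraint, maximum principle, normality, sensitivity, Sard theorem.

## 1. Introduction

Under pointwise state constraints, the maximum principle may hold with a zero multiplier of the cost. For semilinear elliptic equations this is usually excluded by assuming a linearized Slater condition at the unknown solution (see, e.g., Casas, 1993, Ahmad Ali, Deckelnick and Hinze, 2017, Karl, Neitzel and Wachsmuth, 2018). Another approach is to perturb the constraint. Bonnans and Casas (1995) obtained a nonzero cost multiplier for almost all values of a scalar bound. Sumin (2000a, 2000b) treated the bound as a parameter $q\in C(X)$ and separated two properties. *Regularity* means that some multipliers have a nonzero cost component. *Normality* means that all multipliers of all stationary sequences do. He proved that regularity holds on a dense set, and that normality makes the value function locally Lipschitz. For linear equations with convex constraints he derived normality from Slater's condition.

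This leaves the question whether normality itself is typical. In finite dimensions such questions are answered by Sard's theorem (Spingarn and Rockafellar, 1979, Ioffe, 2015, Bolte, Hochart and Pauwels, 2018). That theorem fails in infinite dimensions (Kupka, 1965), and even for sub-Riemannian endpoint maps (Lerario, Rizzi and Tiberio, 2026, Wang and Zelenko, 2026). We show that, for the smooth elliptic problems of Section 2, the answer depends on the dimension of the domain.

First, in the plane the point values of extremal states form a null set (Theorem 4.1). No transversality of the switching set is assumed. We sort extremals by the singularities of that set and flatten it by a weighted hodograph transformation (compare Kinderlehrer and Nirenberg, 1977). A Fredholm reduction in the manner of Smale (1965) then applies.

Second, it follows that in the plane normality holds on an open dense subset of $C(X)$, for every compactum $X$ (Theorem 5.1). Only the bound is perturbed, and the subset is the same for all cost functionals.

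Third, for $n\ge3$ this is false, even for the constraint $z^2\le q$ (Theorem 6.1). As in Kupka (1965) and Lerario, Rizzi and Tiberio (2026), infinitely many binary choices produce an interval of critical values. Here two further obstacles arise. An elliptic equation couples all the choices, and the construction must survive every small perturbation of $q$. We overcome both by making the bang-bang control shield each scale from the preceding ones. The shielding resembles active cloaking (Guevara Vasquez, Milton and Onofrei, 2009), but its sources are selected by the maximum principle itself.

## 2. Problem statement

Let $\Omega\subset R^n$ be a bounded domain, and let $U\subset R^m$ and $X\subset\overline\Omega$ be nonempty compacta. Denote by $\mathcal D$ the set of measurable $u:\Omega\to U$. For $q\in C(X)$ consider
$$\int_\Omega F(x,z[u],u)\,dx\to\inf,\qquad G(x,z[u](x))\le q(x)\ \ (x\in X),\qquad u\in\mathcal D, \tag{$P_q$}$$
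where $z[u]$ solves
$$Az\equiv-\partial_i(a_{ij}(x)\partial_jz)=a(x,z,u),\qquad z|_{\partial\Omega}=0 .$$
We assume throughout:

(i) $G,G_z$ are continuous on $\overline\Omega\times R$; $F,F_z,a,a_z$ are continuous on $\overline\Omega\times R\times U$; and $a_z\le0$;

(ii) $\partial\Omega$ is of class $C^\infty$, and $(a_{ij})\in C^\infty(\overline\Omega)$ is symmetric and positive definite;

(iii) $a^+=\max_{u\in U}a$ and $a^-=\min_{u\in U}a$ belong to $C^\infty(\overline\Omega\times R)$.

Condition (iii) holds in the *affine case*, where $U$ is an interval and $a=a_0(x,z)+b(x)u$ with $a_0$ and $b\ge0$ smooth.

Let $\beta_0(q)$ be the infimum in $(P_q)$. The value function is $\beta(q)=\lim_{\epsilon\downarrow0}\beta_0(q+\epsilon)$, and $\operatorname{dom}\beta=\{\beta<\infty\}$. Put $\mathcal H(x,z,u,\psi,\mu_0)=\psi a-\mu_0F$.

DEFINITION 2.1 *A sequence $u^s\in\mathcal D$, with states $z^s$, is stationary if there are numbers $\gamma^s\to0$, $\mu_0^s\ge0$ and measures $\lambda^s\ge0$ on $X$ such that $\mu_0^s+\lambda^s(X)=1$,*
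$$G(\cdot,z^s)\le q+\gamma^s\ \text{ on }X,\qquad \int_X(G(\cdot,z^s)-q)\,d\lambda^s\ge-\gamma^s,$$
$$\int_\Omega\max_{v\in U}\{\mathcal H(x,z^s,v,\psi^s,\mu_0^s)-\mathcal H(x,z^s,u^s,\psi^s,\mu_0^s)\}\,dx\le\gamma^s .$$
*Here $A\psi^s-a_z\psi^s=-\mu_0^sF_z-G_z\lambda^s$ in $\Omega$ and $\psi^s|_{\partial\Omega}=0$, with derivatives taken at $(x,z^s,u^s)$. Problem $(P_q)$ is normal if $\liminf\mu_0^s>0$ for all such sequences and multipliers.*

These are the notions of Sumin (2000a, Section 5), with normalized multipliers. We have chosen the sign of the adjoint source so that $\mathcal H$ is maximized at a minimizer.

## 3. Auxiliary results

Let $\mathcal Z$ be the set of bounded $z\in\mathring W^1_2(\Omega)$ with $a^-(x,z)\le Az\le a^+(x,z)$. It contains all states. By comparison and elliptic estimates (Gilbarg and Trudinger, 1983), it is bounded in every $W^2_p$, $p<\infty$, and compact in $C(\overline\Omega)$. Solutions of the linear adjoint problems are bounded in $\mathring W^1_p$, $p<n/(n-1)$, by the mass of the source (Sumin, 2000a, Lemma 3.4).

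We call $(z,\eta)$ an *extremal with source* $\mu$ if $z\in\mathcal Z$ and
$$Az=a^\pm(x,z)\ \text{ a.e. on }\{\pm\eta>0\},\qquad A\eta=a_z^+\eta^+-a_z^-\eta^-+\mu,\qquad \eta|_{\partial\Omega}=0, \tag{3.1}$$
where $\eta^\pm=\max(\pm\eta,0)$.

DEFINITION 3.1 *We write $q\in\mathcal A(X)$ if there are a probability measure $\lambda$ on $X$ and an extremal with source $-G_z(\cdot,z)\lambda$ such that $G(\cdot,z)\le q$ on $X$, with equality on $\operatorname{supp}\lambda$.*

LEMMA 3.1 *Any sequence of extremals with sources $-G_z\lambda^s$, where the $\lambda^s$ are probability measures, has a subsequence converging to an extremal of the same kind. In particular, $\mathcal A(X)$ is closed. If $q\notin\mathcal A(X)$, then $(P_q)$ is normal.*

**Proof.** Pass to a subsequence with $z^s\to z$ uniformly, $\lambda^s\to\lambda$ weakly\*, and $\eta^s\to\eta$ in $L_1$ and a.e. At almost every point of $\{\pm\eta>0\}$ we eventually have $Az^s=a^\pm(x,z^s)$. Hence (3.1) passes to the limit.

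Now take a stationary sequence with $\mu_0^s\to0$ and extract limits in the same way, with $\psi^s\to\eta$. Along a further subsequence, the maximum condition gives $a(x,z^s,u^s)\to a^\pm(x,z)$ a.e. on $\{\pm\eta>0\}$. At such a point, let $v$ be a limit point of $u^s(x)$. The graph of $a(x,\cdot,v)$ touches that of $a^\pm(x,\cdot)$ from one side at $z(x)$, so their derivatives agree. Thus $a_z(x,z^s,u^s)\to a_z^\pm(x,z)$ there, and (3.1) follows. Finally $G\le q$ and $\int(G-q)\,d\lambda\ge0$, so $q\in\mathcal A(X)$. ■

## 4. A Sard theorem for extremals in the plane

THEOREM 4.1 *Let $n=2$, let (i)–(iii) hold, and let $x_1,\dots,x_k\in\Omega$ be distinct. Consider all extremals with sources $\sum\mu_j\delta_{x_j}$, $\mu\in R^k\setminus\{0\}$. Their vectors $(z(x_1),\dots,z(x_k))$ form a null set in $R^k$.*

For a function $g$ near a point $p\in\overline\Omega$ put
$$|g|_{l,s}=\sup_{0<r<r_0}r^{-s}\|g(p+r\,\cdot)\|_{W^l_3(1/2<|x|<1)},$$
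where the annulus is intersected with the rescaled domain. Near a boundary point we use a conformal chart that flattens the boundary. It multiplies $\Delta$ by a smooth positive factor. The following lemma is classical (compare Calderón and Zygmund, 1961).

LEMMA 4.1 *Let $s>2$ be a noninteger. Let $g\in W^2_3$ near $p$ vanish on $\partial\Omega$, and let $|\Delta g|_{0,s-2}<\infty$. Then $|g-P|_{2,s}<\infty$ for some harmonic polynomial $P$ of degree less than $s$ in the chart.*

**Proof.** At the boundary, extend $g$ by odd reflection. Form the logarithmic potential of $\Delta g$ after subtracting from the kernel its Taylor polynomial of degree $[s]$ at $p$. Summation over dyadic annuli shows that this potential is $O(r^s)$. It differs from $g$ by a harmonic function. Interior estimates on annuli finish the proof. ■

**Proof of Theorem 4.1.** Passing to subsets of the points, we may assume that all $\mu_j\ne0$.

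Global isothermal coordinates (Astala, Iwaniec and Martin, 2009) bring the principal part to the form $-\operatorname{div}(\sigma\nabla)$. Multiplying $z$ and $\eta$ by $\sqrt\sigma$, we obtain (3.1) with $A=-\Delta$ and new smooth functions $a^\pm$. One consequence of monotonicity survives these changes. For any measurable set $D$, the Dirichlet problem with right side $a^+$ on $D$ and $a^-$ off $D$ has a unique solution, and its linearization is invertible.

*Step 1. Singular points.* Away from the poles $x_j$ we have $-\Delta\eta=W\eta$, where $W$ is bounded and $W\eta$ is locally Lipschitz. So $\eta$ is locally in $W^3_p$, up to the boundary. By strong unique continuation (Aronszajn, 1957), with reflection at the boundary, its zeros have finite order.

Call $p\in\overline\Omega$ singular if $\eta(p)=0$ and $\nabla\eta(p)=0$. Repeated use of Lemma 4.1, followed by estimates on annuli, gives a nonzero homogeneous harmonic polynomial $P$ in $x-p$, of degree $m\ge2$, and an integer $K$ such that
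$$|D^l(\eta-P)|\le K|x-p|^{m+1-l}\quad(l\le2,\ |x-p|\le1/K),\qquad |\eta|_{3,m}<\infty . \tag{4.1}$$
In the plane $|\nabla P|$ is a positive multiple of $|x-p|^{m-1}$. Also $|\eta|\to\infty$ at the poles. Thus there are finitely many singular points $p_i$, and $\{\eta=0\}$ is a null set.

Sort the extremals into countably many classes, according to $K$, the number and orders $m_i$ of the singular points, and which of them lie on $\partial\Omega$. Give each class the topology of convergence of $z$ in $C$, of $\eta$ in $L_1$, and of $\mu,p_i,P_i$. It is a separable metric space. It therefore suffices to treat a neighborhood, in its class, of one extremal $(z_0,\eta_0,\mu^0)$. From now on $p_i,P_i$ refer to $\eta_0$.

*Step 2. Coordinates.* Using cutoffs, choose a smooth finite-dimensional family of diffeomorphisms $\Psi_\theta$ of $\overline\Omega$, with $\Psi_0=\mathrm{id}$, equal to the identity near the poles. In the complex chart at $p_i$ we require
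$$\Psi_\theta(w)=\theta_i'+(1+\theta_i'')w .$$
The parameters are complex at interior points and real at boundary points. The leading polynomials there have the forms $\operatorname{Re}(cw^m)$ and $c\operatorname{Im}w^m$, respectively. So for each nearby extremal there is a small $\theta$ such that $\tilde\eta=\eta\circ\Psi_\theta$ has the leading polynomials $P_i$ at the points $p_i$.

By a partition of unity choose a function $\varrho$ and a vector field $\xi$, smooth off the $p_i$, such that:

- $\varrho=0$ near the set $\{\eta_0=0\}$, which includes $\partial\Omega$;
- $\varrho=1$ and $\xi=0$ near the poles;
- $\xi=-\nabla P_i/|\nabla P_i|^2$ near $p_i$;
- $\kappa\equiv\varrho-\xi\cdot\nabla\eta_0\in[1/2,2]$.

Let $\Gamma_j$ be the fundamental solution at $x_j$, cut off in a very small neighborhood. Introduce the Banach spaces
$$T=\{t\in W^2_3\cap\mathring W^1_2:\ |t|_{2,m_i+1/2}<\infty\ \text{at each }p_i\},$$
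$$Y=\{g\in L_3:\ |g|_{0,m_i-3/2}<\infty\ \text{at each }p_i\}.$$
For $t\in T$ we have $|t\xi|_{2,3/2}<\infty$, so $t\xi\in W^2_3(\Omega)\subset C^1(\overline\Omega)$. For small $(\theta,t,\mu-\mu^0)$ put
$$\Phi=\Psi_\theta\circ(\mathrm{id}+t\xi),\qquad \zeta=\eta_0+\varrho t+\sum(\mu_j-\mu_j^0)\Gamma_j .$$
Then $\Phi$ is a diffeomorphism of $\overline\Omega$, and $\zeta$ has the sign of $\eta_0$.

We claim that every nearby extremal satisfies $\eta\circ\Phi=\zeta$ with $t$ small in $T$. Near the poles this identity defines $t$, which is small in $W^2_3$ by (3.1). Elsewhere we solve the scalar equation
$$\tilde\eta(x+t\xi(x))=\eta_0(x)+t\varrho(x),$$
after extending the functions across the boundary by a $C^2$ reflection. Away from the $p_i$, the function $\tilde\eta$ is $C^2$-close to $\eta_0$. Since $\kappa\ge1/2$, the implicit function theorem gives a $C^2$-small solution.

On an annulus of radius $r$ about $p_i$, rescale $x-p_i$ by $r$, and $\tilde\eta,\eta_0,t$ by $r^{m_i}$. By (4.1) the equation differs by $O(r)$ in $C^2$ from $P_i(x+t\xi)=P_i(x)$, whose solution $t=0$ is nondegenerate. Hence $D^lt=O(r^{m_i+1-l})$ for $l\le2$, uniformly over nearby extremals. The spare factor $r^{1/2}$ makes $t$ small in $T$. Local uniqueness shows that the solutions agree on overlaps and vanish on $\partial\Omega$. This proves the claim.

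*Step 3. Reduction to finite dimension.* Given $(\theta,t)$, let $z$ be the solution with right side $a^+$ on $\Phi(\{\eta_0>0\})$ and $a^-$ elsewhere. Write $\Delta_\Phi g=(\Delta(g\circ\Phi^{-1}))\circ\Phi$. Then $Z=z\circ\Phi$ solves $-\Delta_\Phi Z=a^\pm(\Phi,Z)$ on the fixed sets $\{\pm\eta_0>0\}$. The coefficients of $\Delta_\Phi$ are smooth in $D\Phi$, and $D^2\Phi$ enters linearly, in the first order terms only. By the implicit function theorem, $Z\in W^2_3$ is a $C^\infty$ function of $(\theta,t)$.

The nearby extremals are zeros of
$$\mathcal R(\theta,t,\mu)=-\Delta_\Phi\zeta-a_z^\pm(\Phi,Z)\zeta-\sum\mu_j\delta_{x_j}.$$
This is a $C^\infty$ map into $Y$. Indeed, near $p_i$ we have $\zeta=\eta_0$ and $\Delta\eta_0=O(r^{m_i})$, and the conformal map $\Psi_\theta$ contributes only a scalar factor. The second and first order coefficients of $\Delta_{\mathrm{id}+t\xi}-\Delta$ depend smoothly on $t$ in the norms $|\cdot|_{1,1/2}$ and $|\cdot|_{0,-1/2}$.

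The variation of $\Delta_\Phi\eta_0$ along a field $v$ is $v\cdot\nabla\Delta\eta_0-\Delta(v\cdot\nabla\eta_0)$. Put $W_0=a_z^\pm(x,z_0)$. Since $\eta_0$ vanishes where $W_0$ jumps, at the base point we obtain
$$D_t\mathcal R\,t=(-\Delta-W_0)(\kappa t)+\eta_0\,a^\pm_{zz}(x,z_0)\,(t\xi\cdot\nabla z_0-D_tZ\,t).$$
Multiplication by $\kappa$ is an automorphism of $T$, by (4.1). The operator $\Delta:T\to Y$ is injective, and its range has finite codimension by Lemma 4.1. The term with $W_0$ is compact, by Rellich's theorem and the two spare powers of $r$. The last term is compact because $W^2_3\subset C$ is compact and multiplication by $\eta_0$ maps $L_\infty$ into $Y$.

Thus $D\mathcal R$ is Fredholm. Compose $\mathcal R$ with a projection onto the range of $D\mathcal R$ and apply the implicit function theorem. All nearby zeros then lie on a finite-dimensional $C^\infty$ manifold $\mathcal M$.

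*Step 4. Extremals are critical points.* Consider the smooth map $\mathcal M\to R^k$ given by $Z(x_j)=z(x_j)$. Start at an extremal, move the parameters by $\epsilon$, and let $z'$ be the new state. Then $\|z'-z\|_\infty=O(\epsilon)$. The choice between $a^+$ and $a^-$ changes only on $\{|\eta|\le C\epsilon\}$, whose measure tends to zero. Green's formula gives
$$\sum\mu_j(z'-z)(x_j)=\int_\Omega\eta\,(-\Delta-a_z^\pm(x,z))(z'-z)\,dx=o(\epsilon).$$
So the nonzero vector $\mu$ annihilates the range of the differential. Sard's theorem on $\mathcal M$ completes the proof. ■

## 5. Typical normality and Lipschitz continuity of the value function

THEOREM 5.1 *Let $n=2$ and let (i)–(iii) hold. For every compactum $X\subset\overline\Omega$ the set $\mathcal O=C(X)\setminus\mathcal A(X)$ is open and dense. If $X$ is finite, it also has full measure. For $q\in\mathcal O$, Problem $(P_q)$ is normal, whatever $F$ is.*

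**Proof.** By Lemma 3.1, only density and full measure remain to be proved.

Let $X$ be finite, $q\in\mathcal A(X)$ and $J=\operatorname{supp}\lambda$. If $J$ contains a boundary point $x$, then $q(x)=G(x,0)$. If $G_z(x,z(x))=0$ for some $x\in J$, then $q(x)$ is a critical value of a $C^1$ function of one variable. Otherwise, by Theorem 4.1, $q|_J$ lies in the image of a null set under a $C^1$ map of $R^J$. Hence $\mathcal A(X)$ is null.

For general $X$, fix $q_0\in C(X)$ and $\epsilon>0$. The functions $G(\cdot,z)-q_0$, $z\in\mathcal Z$, are equicontinuous. Choose a finite $X'\subset X$ such that each of them varies by less than $\epsilon$ between a point of $X$ and a nearest point of $X'$. Choose $q'\in C(X')\setminus\mathcal A(X')$ with $2\epsilon<q_0-q'<3\epsilon$ on $X'$, and set
$$q_s(x)=q_0(x)-\sum_{x'\in X'}(q_0-q')(x')\,(1-s|x-x'|)^+ .$$
For large $s$ we have $q_s=q'$ on $X'$ and $\|q_s-q_0\|\le3\epsilon$.

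Suppose that all these $q_s$ belong to $\mathcal A(X)$. Their extremals satisfy $G(\cdot,z^s)<q_0-\epsilon$ on $X$, so $\lambda^s$ is supported within distance $1/s$ of $X'$. By Lemma 3.1 there is a limit extremal with $\operatorname{supp}\lambda\subset X'$ and $G(\cdot,z)\le q'$ on $X'$. Each $x'\in\operatorname{supp}\lambda$ is a limit of contact points $x^s$, at which
$$G(x^s,z^s(x^s))=q_s(x^s)\ge q_0(x^s)-(q_0-q')(x').$$
Thus $G(x',z(x'))=q'(x')$, and $q'\in\mathcal A(X')$. This contradiction proves density. ■

COROLLARY 5.1 *Under the same assumptions, $\mathcal O\cap\operatorname{dom}\beta$ is open, and dense in $\operatorname{dom}\beta$. On this set $\beta$ is locally Lipschitz and equals $\beta_0$. In the affine case, for $q\in\mathcal O$, every feasible $u$ satisfies the linearized Slater condition: for some $v\in\mathcal D$,*
$$G(\cdot,z[u])+G_z(\cdot,z[u])\,z'[u](v-u)<q\quad\text{on }X. \tag{5.1}$$

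**Proof.** If $q\in\operatorname{dom}\beta$, then $q+\epsilon$ is an interior point of $\operatorname{dom}\beta$, which gives density. By Sumin (2000a, Section 7), normality and $\beta(q)<\infty$ imply that $\beta$ is Lipschitz near $q$. The inequalities $\beta(q)\le\beta_0(q)\le\beta(q-\epsilon)$ then give $\beta(q)=\beta_0(q)$.

If (5.1) fails, the minimax theorem gives a probability measure $\lambda$ with $\int(G-q+G_zz'[u](v-u))\,d\lambda\ge0$ for all $v$. The choice $v=u$ gives complementarity. The other choices give the maximum condition, so $q\in\mathcal A(X)$. ■

## 6. Dimension three and higher: construction of an example

THEOREM 6.1 *Let $n\ge3$ and let $\Omega$ be any bounded $C^\infty$ domain. There are $C^\infty$ data of the affine case satisfying (i)–(iii), with $U=[-1,1]$, scalar $(a_{ij})$ and $G=z^2$, and there are six points of $\Omega$, with the following property. For every compactum $X\subset\overline\Omega$ containing these points there is a nonempty open set of $q\in C(X)$ for which:*

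*(a) some control satisfies $z[u]^2<q$ on $X$;*

*(b) some feasible control satisfies the maximum principle with $\mu_0=0$ and $\lambda\ne0$.*

*For these $q$, Problem $(P_q)$ is not normal for any $F$, and (5.1) fails at a feasible control.*

The proof occupies this section and the next.

After a translation and a dilation, $\Omega$ contains a ball $|x|<R_0$, with $R_0$ as large as we wish. It is enough to construct an equation $-\Delta z=\tilde a(x,z,u)$ with $\tilde a_z\le1/2$ for $|x|\le1$ and $\tilde a_z=0$ elsewhere. Indeed, $\omega=(1+|x|^2)^{(2-n)/2}$ satisfies $-\Delta\omega/\omega=n(n-2)(1+|x|^2)^{-2}$. The substitution $z=\omega z_1$ gives the monotone equation
$$-\operatorname{div}(\omega^2\nabla z_1)=\omega\,\tilde a(x,\omega z_1,u)+\omega(\Delta\omega)z_1 .$$
It replaces $\eta$ by $\eta/\omega$ and $q$ by $q/\omega^2$.

Write $x=(w,x'')\in\mathbb C\times R^{n-2}$ and call $\{w=0\}$ the *axis*. Let $N$ be the fundamental solution of $-\Delta$, and let $\mathcal Nf=N*f$. Put
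$$x_k=(e^{i\pi k/3},0)\quad(k=0,\dots,5),\qquad \eta_0=\sum(-1)^kN(\cdot-x_k),\qquad u_0=\operatorname{sgn}\eta_0 .$$
The function $\eta_0$ changes sign under rotation of $w$ by $\pi/3$, and under reflection in the three hyperplanes $\operatorname{Re}w^3=0$. Its cubic Taylor term is a positive multiple of $\operatorname{Re}w^3$. Hence $\eta_0=\psi\operatorname{Re}w^3$ near $0$, with $\psi$ analytic and positive.

We use the spherical harmonic expansion
$$N(x-x')=\sum_\alpha p_\alpha(x')P_\alpha(x),\qquad |x'|<|x|. \tag{6.1}$$
Here the $p_\alpha$ are orthogonal homogeneous harmonic polynomials of degree $|\alpha|$, and $P_\alpha=|x|^{2-n-2|\alpha|}p_\alpha$. One of them, $p_*$, is chosen proportional to $\operatorname{Re}w^3$. A function harmonic in a spherical shell has an expansion $h=\sum(Z_\alpha(h)p_\alpha+M_\alpha(h)P_\alpha)$.

Let $\mathcal E_d$ be the span of the $p_\alpha,P_\alpha$ with $|\alpha|<d^2$, with the Euclidean norm of the coefficients. Let $\mathcal E_d'$ be the subspace with no $p_*$ term. Fix a ball $K$ with closure in $\{1<|x|<2,\ \operatorname{Re}w^3>0\}$ and a unit vector $e$ on the axis. Let $I$ be the part of the axis within distance $1/4$ of $4e$.

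The first lemma provides a potential that makes every element of $\mathcal E_d'$ visible on the axis.

LEMMA 6.1 *There is $\chi\in C_0^\infty(K)$ such that $h\mapsto\mathcal N(h\Delta\chi/\operatorname{Re}w^3)|_I$ is injective from $\mathcal E_d'$ to the quotient $C(I)/(\mathcal E_d|_I)$.*

**Proof.** Denote the map by $B(\chi,h)$. We first show that $B(\cdot,h)$ has infinite rank if $h\ne0$. Put $g=h/\operatorname{Re}w^3$. If the rank is finite, then the functions
$$p\mapsto\Delta_x(g(x)N(x-p))=\text{const}\cdot\frac{|x-p|^2\Delta g-2(n-2)\nabla g\cdot(x-p)}{|x-p|^n},\qquad x\in K,$$
span a finite-dimensional space on $I$. Restrict $p$ to a segment of $I$. The numerator is a real polynomial of degree at most two. Unless it is zero, the function is unbounded at the nonreal roots of $|x-p|^2$, since $n\ge3$. Functions with different singularities are linearly independent. Hence the numerator vanishes for all $x\in K$ and $p\in I$.

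This gives $\Delta g=0$, $\nabla_{x''}g=0$ and $w\cdot\nabla_wg=0$, so $g$ is affine in $\arg w$. As $h$ is single-valued, $g$ is constant. Since $h\in\mathcal E_d'$, we get $h=0$.

Now choose $\chi$ so that $B(\chi,\cdot)$ has maximal rank. If $h\ne0$ lies in its kernel, choose $\chi'$ with $B(\chi',h)$ outside its range. Adding a small multiple of $\chi'$ increases the rank, a contradiction. ■

LEMMA 6.2 *Given real numbers $r_l,r_l'$ for $l<d^2$, there is $v\in C_0^\infty(K)$, depending linearly on them, such that*
$$\int vhh'\,dx=\sum_{|\alpha|<d^2}\big(r_{|\alpha|}Z_\alpha(h)Z_\alpha(h')+r'_{|\alpha|}M_\alpha(h)M_\alpha(h')\big)$$
*whenever $h,h'$ contain only degrees below $d^4$. If $h,h'$ are harmonic and bounded by $1$ in $R^{-1/2}<|x|<R^{1/2}$, with $R$ large, the error is at most $C(d)R^{-d^4/2}\max(|r_l|,|r_l'|)$.*

**Proof.** The spherical mean of $hh'$ at radius $r$ is a combination of the distinct powers $r^{2l}$, $r^{4-2n-2l}$ and $r^{2-n}$. The right side is read off from its coefficients. It is therefore a linear functional of the product $hh'$. These products span a finite-dimensional space of analytic functions, on which every linear functional is represented by an element of $C_0^\infty(K)$. Truncating the expansions gives the error bound. ■

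**Parameters.** Let $\varepsilon_{j+1}=\varepsilon_j^{1.01}$, and let $d_j\to\infty$ be integers with $0\le d_{j+1}-d_j\le1$. At *level* $j\ge1$ we usually omit the index, and put
$$\rho=\varepsilon^{1/d},\quad \delta=\rho^{\sqrt d},\quad R=\rho^{-1/d^2},\quad L=\rho^{-1/500},\quad c=\varepsilon^{0.2},\quad \varphi=\varepsilon^{0.85}.$$
From now on $C$ depends on $n$ only, and both $f\lesssim g$ and $f=O(g)$ mean $|f|\le\rho^{-C}g$.

Choose $d_1$ so large that $\rho^{-C}\ll\delta^{-0.001}$ and $\delta^{-C}\ll\varepsilon^{-0.00001}$ for the finitely many $C$ used below. Then choose $\varepsilon_1$ so small, and let $d_j$ grow so slowly, that $R_j$ exceeds all the constants below that depend only on $n$ and $d_j$. Among these we include the $C^{d_j}$ bounds for the functions of Lemmas 6.1 and 6.2.

Then $\rho_j^{1.01}\le\rho_{j+1}\le\rho_j^{1.009}$ and $\delta_{j+1}\le\delta_j^{1.009}$. The sums over levels that occur below are dominated by their first terms. Also $R^{d^2}\lesssim1$, while $R^{-d^4/2}$ and $(R/L)^{d^2}$ are $O(\varepsilon^3)$.

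At level $j$ we replace $p_\alpha,P_\alpha$ by $\rho^{1-n/2}p_\alpha(x/\rho)$ and $\rho^{1-n/2}P_\alpha(x/\rho)$. This preserves (6.1). The spaces $\mathcal E,\mathcal E'$ and the vectors $p,P,Z,M$ refer to this basis, with $|\alpha|<d^2$.

Fix a smooth radial function $0\le b^\circ\le1$, supported in the unit ball and equal to $1$ for $|x|\le1/2$. The set $\{0<\operatorname{Re}w^3<1\}$ has finite area. Rescaling $w$ by $t^{1/3}$ therefore gives, for $x^\circ$ on the axis,
$$\int_{\{0<\pm\eta_0<t\}}b^\circ\Big(\frac{x-x^\circ}r\Big)dx\sim \text{const}\cdot r^{n-2}t^{2/3}\qquad(|x^\circ|,\ r,\ t/r^3\to0). \tag{6.2}$$
Because $2/3<1$, a bang-bang control reacts strongly to a small change of $\eta_0$ on the axis. This drives the construction.

**The elements of level $j$.**

1. The *main cell* is the support of $b_j=\varepsilon^{1/30}b^\circ(x/\rho-4e)$.

2. The *scatterer* is the potential $V_j=-\Delta\chi_j/(\eta_0+\chi_j)$, where $\chi_j=\delta\rho^3\chi(x/\rho)$ and $\chi$ is given by Lemma 6.1.

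3. The two *main sensors* $v^+,v^-$ come from Lemma 6.2 at the scales $\rho R$ and $\rho/R$. They represent the forms $-cM(h)\cdot M(h')$ and $-cZ(h)\cdot Z(h')$, respectively.

4. Put $\kappa_s=0.9^s\varepsilon_1^{1.6}$ for $s=0,1,\dots$. The *switch* $s$ belongs to level $j$ if $\varepsilon_{j+1}^{1.6}<\kappa_s\le\varepsilon_j^{1.6}$. Its mass is $m_s=\kappa_s/\varphi\in(\varepsilon^{0.766},\varepsilon^{0.75}]$. Choose centers $o_s$ on the axis with $\rho L^{-2}\le|o_s|\le2\rho L^{-2}$, so that the *switch balls* $|x-o_s|\le\rho^2R^2$ are disjoint. There is room, since the level has at most $C\log(1/\varepsilon)$ switches.

   The *cell* of switch $s$ carries a positive multiple $b^s$ of $b^\circ((x-o_s)/\rho^2)$, normalized by $\int b^s(\operatorname{sgn}(\eta_0+\varphi)-u_0)=m_s$. Its *sensor* $v^s$ comes from Lemma 6.2 with center $o_s$ and scale $\rho^2R$. It represents $\varphi/m_s$ times the product of the coefficients of $N(\cdot-o_s)$ in $h$ and $h'$.

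Each sensor represents its form up to $O(\varepsilon^3)\sup|h|\sup|h'|$, for functions harmonic in the corresponding rescaled shell of Lemma 6.2. We have
$$V_j\lesssim\delta,\qquad v^\pm\lesssim\varepsilon^{0.2},\qquad v^s\lesssim\varepsilon^{0.08},\qquad b^s\lesssim\varepsilon^{0.18}.$$

Let $b$ be the sum of all $b_j$ and $b^s$. Put $V=\sum V_j$ and $\eta_*=\eta_0+\sum\chi_j$. Then $\mathcal N(V_j\eta_*)=\chi_j$, and $\eta_*=\eta_0$ on all cells and sensors.

Write $\hat h=(1-\mathcal NV_j)^{-1}h$. Expanding to first order in $\delta$ and using Lemma 6.1, we get $\sup_{\rho I}|\hat h|\ge\delta|h|/C(d)$ for $h\in\mathcal E'$. Also $\nabla\hat h\lesssim|h|$ on the main cell. So for each $h\in\mathcal E'$,
$$|\hat h|\ge\delta^{1.001}|h|\ \text{ and }\ b_j=\varepsilon^{1/30}\ \text{ on some ball of radius }\delta^2\text{ centered on the axis.} \tag{6.3}$$

**The equation.** Choose $z_0$, vanishing on $\partial\Omega$, such that $-\Delta z_0-bu_0\in C^\infty(\overline\Omega)$ and $z_0(x_k)=-(-1)^k$. Fix $\Theta\in C_0^\infty(R)$ with $\Theta(y)=y^2/2$ for $|y|\le1$. In terms of $y=z-z_0$, the state equation is
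$$-\Delta y=Vy+f+\sum_v\frac v{\eta_0}\,\Theta(y+\zeta_v),\qquad f=b(u-u_0). \tag{6.4}$$
The sum runs over all sensors, with $\zeta_v=0$ for main sensors and $\zeta_{v^s}=m_sN(\cdot-o_s)/10$.

The scatterer and sensors of level $j$ lie at distance at least $\rho_j^2$ from all cells. So the derivatives of $z_0$ on them are bounded by powers of $1/\rho_j$. For $k\le d_j$ and bounded $z$, the terms of level $j$ in $\tilde a$ have $C^k$ norm at most a constant times $\rho_j^{-C(n,k)}\delta_j$. Since $\delta_j=\rho_j^{\sqrt{d_j}}$, the function $\tilde a$ is of class $C^\infty$. Its $z$-derivative is supported in the unit ball and is less than $1/2$ in modulus, as required.

Let $\Xi$ be the union of the supports of the scatterers and the shells of the sensors. Each cell of level $j$ is at distance at least $\rho_j^2$ from $\Xi$. Since $\tilde a_z$ is small, the Newton potentials of zero order terms can be moved to the left side in supremum estimates. We refer to this as *absorption*.

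## 7. Abnormal extremals of the example

For $\sigma\in\{-1,1\}^{\mathbb N}$, let $\mathcal D_\sigma$ consist of the controls that equal $u_0$ off the cells and satisfy, on each cell,
$$\operatorname{sgn}(\eta_0+l_1)\le u\le\operatorname{sgn}(\eta_0+l_2). \tag{7.1}$$
Here $(l_1,l_2)=(-\varepsilon,\varepsilon)$ on a main cell. On the cell of switch $s$ it is $(\varphi/2,2\varphi)$ if $\sigma_s=1$, and $(-2\varphi,-\varphi/2)$ if $\sigma_s=-1$. The set $\mathcal D_\sigma$ is convex and weakly\* compact.

Let $f_j$ be the restriction of $f$ to the main cell, and let $\bar f_s$ be its integral over the cell of switch $s$, where it has the sign $\sigma_s$. By (6.2),
$$\|f_j\|_1\lesssim\varepsilon^{0.7},\qquad 0.62\le\sigma_s\bar f_s/m_s\le1.6 . \tag{7.2}$$

The ball $B_j=\{|x|<\rho L\}$ contains exactly the levels $\ge j$. The ball $B_j'=\{|x|<\rho/L\}$ contains exactly the switches of level $j$ and the levels $>j$. For a ball $B$, the *incoming part* of a function $g$ is $g^B=g+\mathcal N(1_B\Delta g)$. It is harmonic in $B$.

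The next lemma is the shielding property. It shows that the restrictions (7.1) do not bind.

LEMMA 7.1 *Let $u\in\mathcal D_\sigma$, and let $\eta$ be a bounded solution of $-\Delta\eta=\tilde a_z(x,z[u])\eta$ in $B_1$. Suppose that $u$ maximizes $u'\mapsto\int\eta bu'$ over $\mathcal D_\sigma$, and that*
$$|y^{B_j}|\le\varepsilon_j^{0.701},\qquad|\eta^{B_j}-t\eta_0|\le\varepsilon_j^{0.98}\quad\text{in }B_j \tag{7.3}$$
*holds for $j=1$ and $t=1$. Then (7.3) holds for every $j$, with some $t=t_j\in[1/2,2]$, and $u=\operatorname{sgn}\eta$ a.e. on $\{b\eta\ne0\}$.*

**Proof.** Assume (7.3) at level $j$, and write $B=B_j$, $B'=B_j'$. To get $u=\operatorname{sgn}\eta$ on a cell, it suffices to show that $l_1<\eta/t'-\eta_0<l_2$ there for some $t'>0$.

*Step 1. Rough bounds and the switches.* By (7.2), (7.3) and absorption, $y\lesssim\varepsilon^{0.7}$ on $\Xi\cap B$. So the sensor terms of (6.4) in $B$ are $O(\varepsilon^{1.4})$. The function $\xi=\eta-t\eta_*$ satisfies
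$$-\Delta\xi=V\xi+\sum_v v\,(t+\xi/\eta_0)(y+\zeta_v)\quad\text{in }B .$$
Absorption gives $\xi\lesssim\varepsilon^{0.78}$. Hence the sensor sources in this equation are $tv(y+\zeta_v)+O(\varepsilon^{1.4})$.

In the shell of a sensor, $y$ is harmonic up to $O(\varepsilon^{1.4})$. Let $M$ be its vector of $P$-coefficients in the shell of $v^+$, and $Z$ its vector of $p$-coefficients in the shell of $v^-$. Apply Lemma 6.2 with $h'=N(\cdot-x)$. Up to a total error $O(\varepsilon^{1.4})$, the sensor sources have the following potentials:

- for $v^+$: $-tcM\cdot p$ in $|x|\le6\rho$;
- for $v^-$: $-tcZ\cdot P$ in $|x|\ge\rho$, and $0$ in $B'$;
- for a switch of level $i\ge j$: $t\varphi_i(\bar f_s/m_s+0.1)$ on its cell, and $0$ outside its ball.

The main sensors of all levels $\ge j$ have sources $O(\varepsilon^{0.9})$. By absorption, $\xi\lesssim\varepsilon^{0.9}$ outside the switch balls. On a switch cell of level $j$ we get
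$$\eta/t-\eta_0=\varphi(\bar f_s/m_s+0.1)+O(\varepsilon^{0.9}).$$
By (7.2), this lies in $(l_1,l_2)$.

*Step 2. The adjoint state near the main cell.* In the shell $\Pi=\{\rho\le|x|\le6\rho\}$ we have
$$\eta-\mathcal N(V_j\eta)=t\eta_0+h+O(\varepsilon^{1.4}),\qquad h=\Phi\cdot p+\Psi\cdot P\in\mathcal E,$$
$$\Phi=\Phi^0-tcM,\qquad\Psi=\Psi^0-tcZ . \tag{7.4}$$
Here $\Phi^0\lesssim\varepsilon^{0.98}$ comes from $\eta^B-t\eta_0$, and $\Psi^0$ comes from the sources in $B'$.

Let $[g]$ denote the Taylor polynomial of $g$ of degree below $d^2$, or its coefficient vector. Write $h=\vartheta[\eta_0]+h'$ with $h'\in\mathcal E'$, and put $t'=t+\vartheta$. Then $|\vartheta|+|h'|\lesssim|h|$, and
$$\eta=t\eta_*+\hat h+O(\varepsilon^{1.4})=t'\eta_*+\hat h'+O(\varepsilon^{1.4})\quad\text{in }\Pi, \tag{7.5}$$
$$\eta^{B'}=t'\eta_0+O(|h'|+\varepsilon^{1.4}),\qquad y^{B'}=Z\cdot p+O(\varepsilon^{1.4})\quad\text{in }B' . \tag{7.6}$$

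Absorption in $B'$ gives $y\lesssim|Z|+\varepsilon^{0.707}$ on $\Xi\cap B'$. The main sensors in $B'$ are $O(\varepsilon^{0.202})$, and the switch sensors contribute $O(\varepsilon^{1.4})$ outside their balls. The sources $V_i\eta_*$, $i>j$, have zero potential outside $B'$. Applying absorption to $\eta-t'\eta_*$ on the scatterers in $B'$, we find
$$\Psi^0\lesssim\delta|h'|+\varepsilon^{0.202}(|Z|+\varepsilon^{0.707}).$$
Since $\varepsilon^{0.202}\ll\delta c$ and $|\Psi|\le|h'|$, (7.4) becomes
$$tcM=-\Phi+O(\varepsilon^{0.98}),\qquad tcZ=-\Psi+O(\delta|h'|+\varepsilon^{0.909}). \tag{7.7}$$

*Step 3. Moments of the control.* The source of $y$ in $\Pi$ is $S=f_j+V_jy$. Up to errors $O(\varepsilon^{0.701}+\delta|Z|)$, we have $M=\int pS$, $Z=\int PS$, and $y=\mathcal NS$ on $\operatorname{supp}V_j$. By symmetry of $\mathcal N$, $\int\hat g\,(S-V_j\mathcal NS)=\int gS$ for $g\in\mathcal E$. With (7.7) this yields
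$$\int\hat gf_j=-\frac{(g,h)}{tc}+O\big(|g|(\varepsilon^{0.701}+\delta|h|/c)\big),\qquad g\in\mathcal E. \tag{7.8}$$

*Step 4. The gain.* On the main cell the value $u_0$ is admissible, so $\eta f_j\ge0$. Also $\eta_0f_j\le0$. Thus (7.5) gives $\int\hat hf_j\ge-O(\varepsilon^{2.1})$. Taking $g=h$ in (7.8), we obtain $|h|\lesssim\varepsilon^{0.901}$. In particular $|t'-t|\le\varepsilon^{0.8}$. Taking $g=h'$, we obtain
$$\int|\eta-t'\eta_0|\,|f_j|\lesssim|h'|\varepsilon^{0.701}+\varepsilon^{2.1}. \tag{7.9}$$

Suppose that $|h'|>\varepsilon^{1.0001}$. On the ball given by (6.3), the function $\eta-t'\eta_0$ has constant sign and modulus at least $\delta^2|h'|\ge4\varepsilon^{1.0002}$. Where $\eta_0$ has the opposite sign and $|\eta_0|<\varepsilon^{1.0002}$, maximality forces $|f_j|=2b_j$. By (6.2), the left side of (7.9) is at least $\delta^C|h'|\varepsilon^{0.7002}$. This contradicts (7.9).

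Hence $|h'|\le\varepsilon^{1.0001}$, and
$$|\eta/t'-\eta_0|<\varepsilon/2\quad\text{on the main cell.} \tag{7.10}$$
By (7.7), $Z\lesssim\varepsilon^{0.709}$. Adding the switches of level $j$ to (7.6), we get
$$y^{B_{j+1}}\lesssim\varepsilon^{0.709},\qquad\eta^{B_{j+1}}-t'\eta_0\lesssim\varepsilon^{1.0001}.$$
Since $1.01\cdot0.701<0.709$ and $1.01\cdot0.98<1$, this gives (7.3) at level $j+1$, with no implicit constant. The total change of $t$ is at most $\sum\varepsilon_j^{0.8}<1/2$. ■

**The bounds $q$.** We take $R_0$ large and then $r>0$ small, both after all the levels have been fixed. Below, $o(1)$ denotes a quantity made arbitrarily small by these choices. On $|x|\le2$ the Green function of $\Omega$ is $N+o(1)$, together with derivatives.

Let $X_k=X\cap\{|x-x_k|\le r\}$. Choose a continuous $q^0\ge1$ with $q^0(x_k)=1$ and $\sqrt{q^0}>1+\sup_u\|z[u]\|_\infty$ off the $X_k$. Consider any positive $q\in C(X)$ such that
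$$|\sqrt q-\sqrt{q^0}-c_0|<r\quad\text{for some constant }|c_0|\le1/2 . \tag{7.11}$$
For $u\in\mathcal D_\sigma$ define the margins
$$E_k(u)=\min_{X_k}\big(\sqrt q+(-1)^kz[u]\big)=(-1)^ky(x_k)+c_0+o(1).$$
On $X_k$ the function $(-1)^kz[u]$ is close to $-1$. So $u$ is feasible exactly when all $E_k\ge0$, and strictly feasible when all $E_k>0$. Put
$$J(u)=\min\Big\{\sum(1+\tau_k)E_k(u):\ \sum\tau_k=0,\ |\tau|\le\varepsilon_1^{0.99}\Big\},\qquad \mathcal V(\sigma)=\max_{\mathcal D_\sigma}J .$$
The maximum exists because $u\mapsto z[u]$ is continuous from the weak\* topology to $C(\overline\Omega)$.

LEMMA 7.2 *At a maximizer $u\in\mathcal D_\sigma$ all $E_k$ equal $\mathcal V(\sigma)/6$. Moreover, there are a minimizing $\tau$ and probability measures $\nu_k$ on the sets where the $E_k$ are attained such that the solution of*
$$-\Delta\eta=\tilde a_z\eta+\sum(-1)^k(1+\tau_k)\nu_k,\qquad\eta|_{\partial\Omega}=0,$$
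*satisfies the hypotheses, and hence the conclusions, of Lemma 7.1.*

**Proof.** The functional $J$ is a minimum of affine functionals of $z$, indexed by a convex compact set of measures. Its directional derivative is the minimum of the derivatives of the active functionals. The minimax theorem therefore gives $\tau$ and $\nu_k$ for which $u$ maximizes $\int\eta bu'$ over $u'\in\mathcal D_\sigma$. We have $y^{B_1}=o(1)$ and $\eta^{B_1}=\eta_0+g_\tau+o(1)$, where $g_\tau=\sum(-1)^k\tau_kN(\cdot-x_k)$. So Lemma 7.1 applies.

We now work at level $1$. If the $E_k$ are not all equal, then $|\tau|=\varepsilon^{0.99}$ and $\tau\cdot E<0$. On the other hand,
$$\tau\cdot E=\int_{B_1}g_\tau(-\Delta y)+o(1).$$
Put $g=g_\tau-\vartheta\eta_0$, with $\vartheta$ from Lemma 7.1. By (7.4) and the bound on $h'$, $cM=[g]+O(\varepsilon)$. The six functions $N(\cdot-x_k)$ have independent Taylor polynomials of some fixed degree. Hence $|\tau|+|\vartheta|\lesssim|[g]|$. Further,
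$$\int\eta_0(-\Delta y)=\int\eta_*(-\Delta y-Vy)=\int\eta_0f+\tfrac12\sum_v\int v(y+\zeta_v)^2=O(\varepsilon^{1.4}).$$
It follows that
$$\int g_\tau(-\Delta y)=[g]\cdot M+O(\varepsilon^{1.4}|[g]|)\ge\frac{|[g]|^2}{2c}\ge\varepsilon^2 .$$
Thus $\tau\cdot E>0$, a contradiction. ■

LEMMA 7.3 *Changing one entry $\sigma_s$ from $-1$ to $1$ increases $\mathcal V$ by an amount between $\kappa_s/10$ and $\kappa_s/2$.*

**Proof.** Let $u$ be a maximizer for $\sigma$, and let $\sigma'$ differ from $\sigma$ only at a switch $s$ of level $j$. It suffices to find $u'\in\mathcal D_{\sigma'}$ with
$$-\sigma_s\,(J(u')-J(u))\in[\kappa_s/10,\ \kappa_s/2], \tag{7.12}$$
and to apply this for both signs of $\sigma_s$.

On the cell of switch $s$ put $u'(w,x'')=-u(e^{i\pi/3}w,x'')$. This satisfies (7.1) for $\sigma'$, reverses $\bar f_s$, and preserves $\int\eta_0f$. We also adjust $u$ on the main cell of level $j$, so that only one moment of the change is seen from outside $B=B_j$. Primes will refer to $u'$.

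*The adjustment.* Let $\mathcal P$ be the space of polynomials in $\mathcal E'$. For $g\in\mathcal P$ put $\tilde g=(1-\mathcal N1_BV)^{-1}g$. On the main cell, $\tilde g-\hat g\lesssim\delta^{1.009}|g|$.

Let $Q$ be the part of the main cell where $\varepsilon/2<|\eta_0|<\varepsilon$. By (7.10), $u=u_0$ on $Q$, and we may replace it by $(1-\theta(x))u_0$ with $0\le\theta\le1$. The resulting functionals $g\mapsto\int\tilde g(f_j'-f_j)$ form a compact convex subset of $\mathcal P^*$. By (6.2) and (6.3), its support function satisfies
$$\int_Qb_j(-u_0\tilde g)^+\ge\delta^C\varepsilon^{0.7}|g| .$$
So the set contains the ball of radius $\delta^C\varepsilon^{0.7}$. Take nonnegative combinations of modifications realizing the positive and negative coordinate directions. Each $\ell\in\mathcal P^*$ with $|\ell|\le m_s/\delta$ is then realized by a modification that depends continuously on $\ell$, and $\|f'-f\|_1\le\delta^{-C}m_s$.

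By absorption, $y'-y\lesssim\|f'-f\|_1$ on $\Xi$. Let $S=1_B(-\Delta-V)(y'-y)$. It consists of $f'-f$ and sensor terms of size $O(\varepsilon^{0.78}\|f'-f\|_1)$. Therefore the continuous map
$$\ell\mapsto\ell-\Big(g\mapsto\int\tilde gS\Big)$$
has values $O(m_s)$, and sends the ball $|\ell|\le m_s/\delta$ into itself. By Brouwer's theorem we may choose the adjustment so that
$$\int\tilde gS=0\qquad(g\in\mathcal P). \tag{7.13}$$

*The remaining moment.* Put $\Lambda=\int\eta_*S$. The main cell contributes at most $\varepsilon\|f'-f\|_1$, and the switch cell contributes nothing. Each sensor in $B$ contributes
$$\int v\,(y'-y)\big(\tfrac12(y+y')+\zeta_v\big).$$
For the main sensors the total is $O(\varepsilon^{0.9}\|f'-f\|_1)$. For the switch sensors we use the forms they represent, with a smaller error. Only switch $s$ has changed its mass. The change is $-2\bar f_s$, and the mean of its two masses is zero. Hence
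$$\Lambda=-\varphi\bar f_s/5+O(\varepsilon^{0.9}\delta^{-C}m_s),\qquad\text{so}\qquad-\sigma_s\Lambda/\kappa_s\in[0.12,0.33].$$

*The effect on the constraints.* Let $W$ be the coefficient of $y'-y$ in the difference of the sensor terms outside $B$. For $x\in X_k$ we have $(y'-y)(x)=\int\Gamma_xS$, where $\Gamma_x$ is the Green function of $-\Delta-V-W$ with pole $x$. In $B$,
$$\Gamma_x=(1-\mathcal N1_BV)^{-1}\Gamma_x^B .$$
The harmonic function $\Gamma_x^B$ is bounded by $C$. Its third derivatives at $0$ differ from those of $N(\cdot-x_k)$ by at most $o(1)+\sum_{i<j}\rho_i^{-C}\delta_i$. By symmetry, the $p_*$-coefficient of $(-1)^kN(\cdot-x_k)$ is one sixth of that of $\eta_0$. On the ball of radius $2\rho R$, which contains $\operatorname{supp}S$, we therefore have
$$\Gamma_x=t_x\eta_*+\tilde g+O(\varepsilon^3),\qquad g\in\mathcal P,\qquad|6(-1)^kt_x-1|<0.01 .$$
By (7.13), $(y'-y)(x)=t_x\Lambda+O(\varepsilon^3)$. So every $E_k$ changes by $\Lambda/6$ times a factor in $[0.98,1.02]$. The weights $1+\tau_k$ are positive and sum to $6$, and (7.12) follows. ■

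**End of the proof of Theorem 6.1.** The function $\mathcal V$ is continuous in the product topology. Indeed, reflecting the controls on any set of switches of large index changes $f$ little in $L_1$, and hence changes $y$ little on the $X_k$.

Fix $\sigma_0,\dots,\sigma_{s-1}$. Since $\sum_{l>s}\kappa_l/10=0.9\kappa_s\ge\kappa_s/2$, Lemma 7.3 gives
$$\mathcal V(\sigma_0,\dots,\sigma_{s-1},-1,1,1,\dots)\ge\mathcal V(\sigma_0,\dots,\sigma_{s-1},1,-1,-1,\dots).$$
Associate with each initial segment of $\sigma$ the interval between the least and greatest values of $\mathcal V$ on its continuations. The inequality says that this interval is covered by the intervals of its two extensions by one entry. Choosing the entries successively and using continuity, we see that $\mathcal V$ takes every value in
$$[\mathcal V(-1,-1,\dots),\ \mathcal V(1,1,\dots)].$$
This interval has length at least $\kappa_0$, for every $q$ satisfying (7.11).

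For $q=q^0$ the interval lies close to zero. Adding $c_0$ to $\sqrt q$ shifts it by $6c_0$. Choose $c_0$ so that its midpoint is zero when $\sqrt q=\sqrt{q^0}+c_0$. The endpoints depend continuously on $q$, so zero is an interior point for all $q$ in a neighborhood of this bound.

Take any such $q$. By Lemma 7.2, a maximizer for $(1,1,\dots)$ is strictly feasible, which proves (a).

Now choose $\sigma$ with $\mathcal V(\sigma)=0$. For its maximizer all $E_k$ vanish. The control is feasible, and the $\nu_k$ are supported on the contact set. The positive measure $\lambda=\sum(1+\tau_k)\nu_k/(2|z|)$ satisfies
$$-G_z\lambda=\sum(-1)^k(1+\tau_k)\nu_k .$$
By Lemma 7.1, $u(x)$ maximizes $\eta(x)b(x)v$ over all $v\in[-1,1]$ almost everywhere. This proves (b). After normalizing $\lambda$, the constant sequence $u$ is stationary with $\mu_0=0$. Integration against $\lambda$ rules out (5.1). ■

REMARK 7.1 *The coefficients of the example are not analytic, and $b$ vanishes on an open set. Whether normality is typical for $n\ge3$ when the data are analytic, or when $b>0$, is not settled here. The abnormal extremals need not minimize a given cost. The example is thus consistent with the density of regularity in Sumin (2000a), and it does not decide whether $\beta$ is typically Lipschitz for $n\ge3$.*
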